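# Stability of Modified-CS with Support Augmentation from $(1+\eta)S_0$ Fixed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive reconstruction of length-$m$ signals that have at most $S_0$ nonzero entries and gain at most $S_a$ new ones per time step. Known stability theorems for modified-CS use one measurement matrix and hold for all signal sequences and all times. Their restricted isometry assumption forces the number of measurements $n$ to be at least of order $S_0\log(m/S_0)$. We show that $n=(1+\eta)S_0$ suffices in the same worst-case setting, for every fixed $\eta>0$, when $S_a\le S_0/\mathrm{polylog}(m)$. The algorithm runs in polynomial time: it adds a few computed indices to the previous support estimate and then calls modified-CS. The support errors stay $O(S_a)$ at all times. Noise is amplified by $(m/S_0)^{2S_0/(n-S_0)}\mathrm{polylog}(m)$, and for fixed $\eta$ no matrix or decoder can improve this exponent by more than a constant factor. If $S_a$ is at least a fixed power of $m$, then $O(S_0)$ measurements give stability under the signal-to-noise assumption of the original theorem.

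## I. Introduction

Modified-CS [3] recovers a sparse vector by minimizing the $\ell_1$ norm outside a set $T$ believed to contain most of its support. For a signal sequence, $T$ is the previous support estimate, so mistakes are fed back and may accumulate. The recursion is called *stable* if the numbers of misses and extras obey a small bound that does not depend on time.

Vaswani [1, Theorem 1] proved stability when the restricted isometry constant satisfies $\delta_{S_0+3S_a}<0.207$ and new coefficients grow at a rate $r\ge 8.79\epsilon$, where $\epsilon$ bounds the noise. This matrix condition requires order $S_0\log(m/S_0)$ rows, which is also the order needed to recover each signal separately. The difficulty is that a slowly moving support eventually visits every set of size $S_0$, including the worst ones for the given matrix.

We remove the logarithm and bring the leading constant arbitrarily close to one. A sharper analysis of the same algorithm cannot achieve this (Proposition 1), so we add a step to it. For a suitable matrix, even the worst $T$ has only polylogarithmically many weak directions, and these can be computed. A short greedy search then finds the columns that interact with them, and we leave those columns unpenalized too.

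### A. Related Work

The strongest stability result we know in this setting is due to Zhan and Vaswani [2, Theorem 3.2]. It allows arbitrary amplitude changes provided few entries are small, and we use a signal model of that kind. It assumes $\delta_{S_0+6S_a}\le0.207$. Sharper isometry conditions for a single reconstruction appear in [4].

Mansour and Saab [5] show that order $S_0+S_a\log(m/S_a)$ Gaussian measurements suffice for one fixed $T$. Their bound for all $T$ simultaneously again contains $S_0\log(m/S_0)$.

Without noise, $S_0+O(S_a)$ measurements suffice by exhaustive search [3]. They also suffice by Prony-type decoding, but Vandermonde matrices can have condition numbers exponential in $S_0$ [6]. We know of no earlier method that works for all $T$ with $O(S_0)$ measurements, nearly linear $S_a$, polynomial time and polynomial noise amplification.

The closest algorithmic idea is due to Kelner, Koehler, Meka and Rohatgi [7]. They handle a known covariance with a few outlying eigenvalues by exempting a few coordinates from the $\ell_1$ penalty. Our greedy rule resembles rank-aware pursuit [8]. The idea that a least squares error can be nearly sparse underlies LS-CS [1]. The random matrix arguments borrow:

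- the light/heavy split of Kahn and Szemerédi [9];
- trimming by Grothendieck–Pietsch factorization [10];
- small-ball estimates for incompressible vectors [11];
- nets built by random rounding [12].

### B. Paper Organization

Sec. II defines the problem and summarizes the results. Sec. III gives the signal model and the matrix. Sec. IV presents the algorithm, its stability theorem and its limitations. Sec. V concludes. Proofs are in the Appendix.

## II. Notation, Problem Definition and Overview of Results

### A. Notation and Problem Definition

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $M'$ for the transpose. The submatrix of $M$ with columns $T$ is $M_T$, and $M_{R,T}$ also restricts the rows to $R$. Vectors in $\mathbb R^T$ are extended by zeros. Logarithms are natural.

At each $t>0$ we observe
$$y_t=Ax_t+w_t,\qquad \|w_t\|\le\epsilon, \tag{1}$$
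where $A\in\mathbb R^{n\times m}$ is fixed. The signals and the noise may depend on $A$.

Let $N_t$ be the support of $x_t$ and $\hat N_t$ its estimate. As in [1], put $T_t=\hat N_{t-1}$ and $\Delta_t=N_t\setminus T_t$. The misses are $\tilde\Delta_t=N_t\setminus\hat N_t$ and the extras are $\tilde\Delta_{e,t}=\hat N_t\setminus N_t$. Modified-CS with unpenalized set $U$ solves
$$\min_z\|z_{U^c}\|_1\quad\text{s.t.}\quad\|y-Az\|\le\epsilon. \tag{2}$$

Throughout, $\eta\in(0,1]$, $m\ge3$, and
$$1\le S_a\le S_0/(\log m)^c,\qquad (1+\eta)S_0\le n\le m. \tag{3}$$
The letter $C$ denotes constants depending only on $\eta$. The constant $c=c(\eta)$ is chosen after all of them. Since (3) gives $m\ge S_0\ge(\log3)^c$, we may assume that $m$ and $S_0$ exceed any threshold depending on $\eta$. Define
$$K=(\log m)^c\,(m/S_0)^{2S_0/(n-S_0)}. \tag{4}$$

### B. Overview of Results

Under (3), Theorem 1 gives stability and reconstruction error at most $K\epsilon$ whenever $r\ge K\epsilon/\sqrt{S_a}$. The table illustrates the case $S_0\approx\sqrt m$, $S_a\approx S_0/(\log m)^c$, with $m$ large.

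| Result | Measurements | Rate assumed | Error bound |
|---|---|---|---|
| [1], [2] | $\Omega(S_0\log m)$ | $r\gtrsim\epsilon$ | $O(\epsilon)$ |
| Unaugmented modified-CS, any matrix | $\Omega(S_0\log m/\log\log m)$ | no noise | exact recovery |
| Corollary 1 | $10S_0$ | $r\ge\epsilon$ | $\sqrt{S_a}\,\epsilon$ |
| Theorem 1 | $(1+\eta)S_0$ | $r\ge K\epsilon/\sqrt{S_a}$ | $m^{1/\eta+o(1)}\epsilon$ |

## III. Signal Model and Measurement Matrix for Studying Stability

**Signal Model 1.** For some $r>0$ and at all times:

1. *(support size)* $|N_t|\le S_0$;
2. *(additions)* $|N_t\setminus N_{t-1}|\le S_a$;
3. *(small entries)* the set $\mathcal S_t=\{j:0<|(x_t)_j|<2r\}$ has at most $2S_a$ elements.

The model of [1], in which magnitudes rise and fall in steps of $r$, is a special case.

To define the matrix, put
$$\gamma=\eta/24,\qquad \ell=\lceil\log m\rceil,\qquad q=\ell^7,$$
$$S=\lceil(1+\gamma)S_0\rceil,\qquad n_1=\lceil(1+4\gamma)S\rceil,\qquad n_2=n-n_1 .$$
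Then $S\le1.05S_0$, $n_1\le(1+\eta/4)S_0\le 2S$, and $n_2\ge\frac34(n-S_0)\ge\gamma S$. Let
$$A=\begin{bmatrix}B\\G\end{bmatrix}.$$
The $n_1\times m$ block $B$ is sparse. Its entries are $B_{ij}=b_{ij}\xi_{ij}/\sqrt q$, where $b_{ij}$ is Bernoulli$(q/n_1)$ and $\xi_{ij}$ is standard Gaussian. The $n_2\times m$ block $G$ has $\mathcal N(0,1/n_2)$ entries. All these variables are independent, and $A$ is drawn once.

A set $R$ of rows of $B$ is *large* if it omits at most $2\gamma S$ rows. We also fix constants depending only on $\eta$:
$$\rho=\frac{\sqrt\gamma}{120},\quad a_0=\frac{20}{\rho\sqrt\gamma},\quad \sigma=(700a_0^2)^{-2/\gamma},\quad \Lambda=\frac{6000}{\gamma},\quad \nu=\Big\lceil\frac{\Lambda}{\sigma^2}\log\frac1\rho\Big\rceil .$$
Let $V(T,R)\subseteq\mathbb R^T$ be the span of the eigenvectors of $B_{R,T}'B_{R,T}$ with eigenvalue at most $\sigma^2$.

## IV. Modified-CS with Support Augmentation and its Stability

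The algorithm uses the following subroutine twice.

**Lemma 1 (trimming).** Let $M\succeq0$ and $L,D,\lambda>0$. Suppose that $\mathrm{tr}(MX)\le\lambda$ whenever
$$0\preceq X\preceq I/D,\qquad \mathrm{tr}X\le1,\qquad \max_jX_{jj}\le1/L. \tag{5}$$
Then one semidefinite program yields a set $\mathrm{Trim}(M,L,D,\lambda)$ of at most $L$ indices with the following property. After these rows and columns are deleted, $M$ has at most $D$ eigenvalues above $6\lambda$.

**Algorithm 1: Support augmentation.** The input is a set $T$ with $|T|\le S_0+S_a$.

1. *Rows.* Let $R_0=\{i:\sum_{j\in T}|B_{ij}|\le3\sqrt q/\gamma\}$ and $F_0=B_{R_0,T}$. Put
$$R=R_0\setminus\mathrm{Trim}(F_0F_0',\gamma S,\ell^8,\Lambda/6),\qquad F=B_{R,T}.$$
2. *Columns.* Let $\Pi$ be the orthogonal projector onto $V(T,R)$. Put $J_0=\mathrm{Trim}(\Pi,S/\ell^2,\ell^2,4\rho^2)$. Let $Q$ be the projector that zeroes the coordinates in $J_0$.
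3. *Weak directions.* Put $\Psi=(I-F'F/\Lambda)^\nu$. Define the subspace $W\subseteq\mathbb R^T$ by declaring $p\perp W$ exactly when:
   - (i) $p$ is orthogonal to the eigenvectors of $F'F$ with eigenvalue above $\Lambda$;
   - (ii) $\Psi p$ is orthogonal to the right singular vectors of $Q\Pi$ with singular value above $5\rho$;
   - (iii) $Q\Psi p$ is orthogonal to the right singular vectors of $G_T$ with singular value above $4/\sqrt\gamma$.
4. *Augmentation.* For $J\subseteq T^c$, let
$$E_J=\{Ah:\ \mathrm{supp}\,h\subseteq T\cup J,\ h_T\perp W\}.$$
Let $P_J$ project onto the orthogonal complement of $E_J$ in the range of $A_{T\cup J}$. Put $k=4S_a$ and $\tau=1/(16\kappa\sqrt k)$, with $\kappa$ from Lemma 2. Start from $J=\emptyset$. While some column $A_j$ with $j\notin T\cup J$ has $\|P_JA_j\|>\tau$, add one such $j$ to $J$.
5. Output $U(T)=T\cup J$.

**Algorithm 2: Modified-CS with support augmentation.** For $t>0$:

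1. *Augment.* Compute $U=U(\hat N_{t-1})$.
2. *Modified-CS.* Let $\hat x_t$ solve (2) with $y=y_t$.
3. *Estimate the support.* Feed back $\hat N_t=\{j:|(\hat x_t)_j|>\alpha\}$.

Each time step uses two semidefinite programs, one instance of (2), and polynomially many linear algebra operations. As usual, we count these as polynomial-time operations in real arithmetic.

The next three lemmas hold on a single event of probability at least $1-1/m$, defined in Appendix B. On this event the columns of $A$ have norm at most 3.

**Lemma 2 (few weak directions).** There is $\kappa=\ell^C$ such that, for every $|T|\le S$, steps 1–3 are well defined, $\dim W\le2\ell^8$, and
$$\|h\|\le\kappa\Big(\|Ah\|+\frac{\|h_{T^c}\|_1}{\sqrt S}\Big)\qquad\text{whenever }h_T\perp W. \tag{6}$$

This is where the sparsity of $B$ matters. If $Bh$ is small and $h$ is sparse outside $T$, then $h_T$ is itself nearly sparse, apart from a few computable directions. The small block $G$ can then detect $h$.

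**Lemma 3 (conditioning).** There is $K_0=\ell^C(m/S_0)^{2S_0/(n-S_0)}$ such that, for all $|U|\le S$ and all $h$,
$$\|h\|\le K_0\Big(\|Ah\|+\|h_{U^c}\|+\frac{\|h_{U^c}\|_1}{\sqrt S}\Big). \tag{7}$$

**Lemma 4 (error bound).** Let $|T|\le S_0+S_a$. Algorithm 1 adds at most $\ell^CS_a$ indices. If $x$ has at most $4S_a$ nonzero entries outside $T$ and $\|y-Ax\|\le\epsilon$, then every solution $\hat x$ of (2) with $U=U(T)$ satisfies $\|\hat x-x\|\le K\epsilon$.

### A. Stability result

**Theorem 1 (Stability of modified-CS with support augmentation).** For each $\eta\in(0,1]$ there is a constant $c$ with the following property. Let $m\ge3$ and assume

1. *(support size, support change rate)* $1\le S_a\le S_0/(\log m)^c$;
2. *(number of measurements)* $(1+\eta)S_0\le n\le m$.

Define $K$ by (4). With probability at least $1-1/m$, the matrix $A$ is such that the following holds simultaneously for all sequences obeying Signal Model 1 and (1). If Algorithm 2 is run with

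3. *(support estimation threshold)* $\alpha=r$;
4. *(new element increase rate)* $r\ge K\epsilon/\sqrt{S_a}$;
5. *(initial time)* $|\tilde\Delta_0|\le3S_a$ and $|\tilde\Delta_{e,0}|\le S_a$;

then, at all $t>0$,

1. $|\tilde\Delta_t|\le3S_a$ and $|\tilde\Delta_{e,t}|\le S_a$;
2. $|T_t|\le S_0+S_a$ and $|\Delta_t|\le4S_a$;
3. $\|x_t-\hat x_t\|\le K\epsilon$;
4. if moreover $r>K\epsilon$, there are no extras and $\tilde\Delta_t\subseteq\mathcal S_t$.

*Proof:* See Appendix F. The argument is the induction of [1], with Lemma 4 as the one-step bound.

As in [1], the initial condition can be met by taking more measurements at $t=0$ and using simple CS.

### B. Discussion

The gain in measurements does not always require stronger signals than those of [1].

**Corollary 1.** In Theorem 1, suppose also that $S_a\ge(\log m)^{4c}$ and
$$n\ge S_0+8S_0\frac{\log(m/S_0)}{\log S_a}.$$
Then condition 4 holds whenever $r\ge\epsilon$, and the reconstruction error is at most $\sqrt{S_a}\,\epsilon$.

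*Proof:* Each of the two factors in (4) is at most $S_a^{1/4}$. ∎

Thus $n=O(S_0)$ suffices under the assumption $r\ge8.79\epsilon$ of [1] when $S_a\ge m^b$ for a fixed $b>0$.

No method can bound the reconstruction error with $n<S_0$, since the amplitudes in Signal Model 1 are free. So the leading constant in condition 2 cannot be lowered below one. The next proposition, a routine application of the packing method of [13], addresses the size of $K$ and the need for augmentation.

**Proposition 1.** Let $s=\lfloor S_0/2\rfloor\ge S_a$ and let $A$ be any $n\times m$ matrix.

1.  Suppose the columns of $A$ have norm at most 3, and $\epsilon>0$. If some decoder has error at most $K_*\epsilon$ on all sequences in Signal Model 1, then
$$1+6K_*\ge(m/4s)^{s/(2n)}.$$
This holds even if the decoder is given $x_0$ and all the supports.
2. Suppose that, without noise, $x$ solves (2) with $U=T$ whenever $|\mathrm{supp}\,x|\le S_0$, $T\subseteq\mathrm{supp}\,x$ and $|\mathrm{supp}\,x\setminus T|\le S_a$. Then
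$$n\ge\frac{s\log(m/4s)}{2\log(1+S_0/S_a)}.$$

By part 1, an amplification of $(m/S_0)^{\Omega(S_0/n)}$ is unavoidable as $m/S_0\to\infty$. By part 2, the unaugmented program needs $n/S_0\to\infty$ whenever $\log(S_0/S_a)=o(\log(m/S_0))$.

### C. Limitations

Theorem 1 concerns a specific random matrix, whereas [1] and [2] cover every matrix with a small isometry constant. It is asymptotic, and our $c(\eta)$ is very large. It does not cover $S_a$ proportional to $S_0$. The error bound is larger than the $8.79\epsilon$ of [1]. Proposition 1 shows that the power of $m/S_0$ is necessary up to a constant in the exponent, but it does not account for the factor $(\log m)^c$.

## V. Conclusions

One matrix with $(1+\eta)S_0$ rows supports stable polynomial-time tracking of all slowly changing sparse sequences, over an unlimited horizon. Two questions remain open: whether the logarithmic factors in (3) and (4) can be removed, and whether a partial Fourier matrix can replace $A$.

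## Appendix

### A. Cited Facts and Proof of Lemma 1

We use the following published results.

- **(F1)** [14] There is an absolute $c_0>0$ such that, if $s\log m\le c_0n_2$, then with probability at least $1-2e^{-c_0n_2}$ all $s$-sparse $z$ satisfy $\frac12\|z\|\le\|Gz\|\le2\|z\|$.
- **(F2)** [15, Sec. 10] Let $\Gamma$ be an $a\times b$ standard Gaussian matrix. Then $\mathbb E\|\Gamma\|\le\sqrt a+\sqrt b$. A function of $\Gamma$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For $b\ge2$, $a-b\ge4$ and $u\ge1$,
$$\Pr\Big(s_{\min}(\Gamma)\le\frac{a-b+1}{eu\sqrt a}\Big)\le u^{-(a-b+1)}.$$
- **(F3)** [16] Consider a sum of independent positive semidefinite $b\times b$ matrices, each of norm at most $u$, whose expectation is at least $\mu I$. Its least eigenvalue is below $\mu/2$ with probability at most $be^{-\mu/(8u)}$.
- **(F4)** [17] If $M,X\succeq0$, then $\mathrm{tr}(MX)\le\frac\pi2(\max_jX_{jj})\max_v v'Mv$, where $v$ ranges over sign vectors.
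- **(F5)** [13] For $s<m$ there are at least $(m/4s)^{s/2}$ subsets of $\{1,\dots,m\}$ of size $s$ whose pairwise intersections have size less than $s/2$.

*Proof of Lemma 1.* The program maximizing $\mathrm{tr}(MX)$ over (5) is strictly feasible, so its dual has value at most $\lambda$. Solving the dual to within $\lambda$ gives $u_0,u_j\ge0$ and $Z\succeq0$ with
$$M\preceq u_0I+\mathrm{diag}(u_j)+Z,\qquad u_0+\frac1L\sum_{j\ge1}u_j+\frac{\mathrm{tr}Z}{D}\le2\lambda .$$
Return $\{j\ge1:u_j>2\lambda\}$, which has at most $L$ elements. At most $D$ eigenvalues of $Z$ exceed $2\lambda$. A vector $z$ that vanishes on the returned set and is orthogonal to the corresponding eigenvectors has $z'Mz\le6\lambda\|z\|^2$. The Courant–Fischer theorem finishes the proof. ∎

### B. Properties of the Random Matrix

Put $L_0=S/\ell^4$ and $D_0=\lceil2\ell/\rho^2\rceil$. A unit vector is *compressible* if it lies within distance $\rho$ of a vector with at most $L_0$ nonzero entries.

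**Lemma 5.** With probability at least $1-1/m$, the following hold for all $|T|\le S$ and all large $R$.

(a) Each column of $B$ has at most $2q$ nonzero entries and norm at most 2. Hence its $\ell_1$ norm is at most $3\sqrt q$.

(b) The columns of $G$ have norm at most 2, and for all $z$,
$$\tfrac12\|z\|-C\sqrt{\ell/S}\,\|z\|_1\le\|Gz\|\le2\|z\|+C\sqrt{\ell/S}\,\|z\|_1 .$$

(c) $\|G_T\|\le4\sqrt{\ell/\gamma}$, and fewer than $\ell$ singular values of $G_T$ exceed $4/\sqrt\gamma$.

(d) On a subspace of $\mathbb R^T$ of codimension less than $\ell$, we have $\|B_Tp\|_1\le17\sqrt{n_1}\|p\|$.

(e) $V(T,R)$ has a subspace of codimension less than $D_0$ whose unit vectors are all compressible.

(f) The projector onto $V(T,R)$ satisfies the hypothesis of Lemma 1 with $(L,D,\lambda)=(S/\ell^2,\ell^2,4\rho^2)$.

(g) If $|T|=S$, then $\|p\|\le C(m/S_0)^{2S_0/(n-S_0)}\|Gp\|$ for all $p\in V(T,R)$.

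*Proof.* There are at most $m^S\le e^{S\ell}$ sets of size $S$. In (c), (d) and (e), a violation for a smaller set gives, by zero padding, a configuration of the kind excluded below for a set of size $S$.

**(a)** Binomial and chi-squared tail bounds give failure probability at most $2me^{-q/C}$.

**(b)** Apply (F1) with $s=\lfloor c_0\gamma S/\ell\rfloor$. Split $z$ into blocks of $s$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|z\|_1/\sqrt s$, and both inequalities follow.

**(c)** Let $\phi$ be the Euclidean norm of the $\ell$ largest singular values of $G_T$. It is 1-Lipschitz in $G_T$, and $\mathbb E\phi\le\sqrt\ell\,\mathbb E\|G_T\|\le2\sqrt{\ell/\gamma}$. By (F2), $\phi>4\sqrt{\ell/\gamma}$ has probability at most $e^{-2S\ell}$. Take a union bound over $T$.

**(d)** We first prove two estimates.

Condition on a pattern $(b_{ij})$ with at most $2q$ ones per column. For a sign vector $v$, the entries of $B'v$ are independent centered Gaussians of variance at most 2. Hence, for a set $H$ of size $\lfloor n_1/\ell\rfloor$,
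$$\Pr(\|B_H'v\|^2>25n_1)\le2^{|H|/2}e^{-25n_1/8}.$$
There are at most $2^{n_1}e^{n_1}$ pairs $(v,H)$. So, except with probability $e^{-n_1}$,
$$\|B_H'v\|\le5\sqrt{n_1}\quad\text{for all sign vectors }v\text{ and all }|H|\le n_1/\ell. \tag{8}$$

Next, without conditioning, let $\mathcal K$ be the set of $P\in\mathbb R^{T\times\ell}$ with $\|P\|\le1$ and all squared row norms at most $q/(n_1\ell)$. Fix $P\in\mathcal K$ and a sign matrix $\Sigma\in\{\pm1\}^{n_1\times\ell}$. Put $M=\Sigma P'/\sqrt{n_1}$. Then $M_{ij}^2\le q/n_1^2$ and $\|M\|_F^2\le\ell$. Since $e^u-1\le2u$ on $[0,1]$,
$$\mathbb Ee^{n_1B_{ij}M_{ij}}=1+\frac q{n_1}\Big(e^{n_1^2M_{ij}^2/(2q)}-1\Big)\le e^{n_1M_{ij}^2}.$$
Therefore $\Pr(\langle B_T,M\rangle>6\ell)\le e^{-5n_1\ell}$.

The symmetric convex body $\mathcal K$ has a $\frac12$-net, in its own norm, of size at most $5^{S\ell}$. The supremum of a linear functional on $\mathcal K$ is at most twice its maximum on the net. A union bound over $T$, $\Sigma$ and the net shows that, except with probability $e^{-n_1\ell}$,
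$$\langle B_TP,\Sigma\rangle\le12\ell\sqrt{n_1}\quad\text{for all }T,\ \Sigma,\ P\in\mathcal K. \tag{9}$$

If (d) fails, we can choose successively $\ell$ orthonormal vectors $p$ with $\|B_Tp\|_1>17\sqrt{n_1}$. Make them the columns of $P$, and let $\Sigma$ be the sign matrix of $B_TP$. Then $\langle B_TP,\Sigma\rangle>17\ell\sqrt{n_1}$.

At most $n_1\ell^2/q\le n_1/\ell$ rows of $P$ have squared norm above $q/(n_1\ell)$. By (8), these rows contribute at most $5\ell\sqrt{n_1}$ to the inner product. By (9), the others contribute at most $12\ell\sqrt{n_1}$. This is a contradiction.

**(e)** Put $\ell'=\lceil(1-\gamma/4)\ell\rceil$. Call $Z\in\mathbb R^{T\times\ell}$ *spread* if:

- its entries lie in $(\sigma/\sqrt S)\mathbb Z$ and $\|Z\|_F\le2\sqrt\ell$;
- its *light* rows, those of squared norm at most $4D_0/L_0$, form a matrix with at least $\ell'$ singular values $\ge\rho/2$.

By volume comparison, there are at most $(11/\sigma)^{S\ell}$ spread matrices for each $T$. Call a row of $B_TZ$ *small* if its squared norm is at most $4\sigma^2\ell/(\gamma S)$.

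Fix a spread $Z$ and a row index $i$. Project row $i$ of $B_TZ$ onto the $\ell'$ leading right singular vectors of the light part of $Z$. Given the pattern, the result is Gaussian with covariance at least
$$\frac1q\sum_{j\text{ light}}b_{ij}z_jz_j',$$
where $z_j$ is the projected $j$th row of $Z$. This sum has expectation at least $\rho^2I/(4n_1)$, and its terms have norm at most $4D_0/(qL_0)$. By (F3), it is at least $\rho^2I/(16S)$ except with probability
$$\ell\exp\Big(-\frac{\rho^2qL_0}{128n_1D_0}\Big)\le\ell e^{-\ell^2/C}\le\sigma^\ell .$$
A Gaussian vector in $\mathbb R^{\ell'}$ with covariance at least $v^2I$ has norm at most $u$ with probability at most $(eu^2/(\ell'v^2))^{\ell'/2}$, by bounding its density. Since $\ell'\ge\ell/2$, row $i$ is small with probability at most
$$\Big(\frac{19\sigma}{\rho\sqrt\gamma}\Big)^{\ell'}+\sigma^\ell\le(a_0\sigma)^{\ell'}.$$
The rows are independent, $a_0\sigma<1$, and $(1+\gamma)\ell'\ge(1+\gamma/2)\ell$. So the probability that some $T$ and some spread $Z$ give at least $(1+\gamma)S$ small rows is at most
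$$e^{S\ell}\,2^{n_1}\big(11a_0^2\sigma^{\gamma/2}\big)^{S\ell}\le e^{-S\ell}. \tag{10}$$

Suppose now that (a) holds and (e) fails. We construct such a $Z$. Choose successively $D_0$ orthonormal incompressible vectors in $V(T,R)$, and make them the columns of a matrix. Let $H$ be its set of rows with squared norm above $D_0/L_0$, so that $|H|\le L_0$.

By incompressibility, the rows outside $H$ have total squared norm at least $\rho^2D_0$. Their spectral norm is at most 1, so at least $\rho^2D_0/2\ge\ell$ of their singular values are at least $\rho/\sqrt2$. Multiply by $\ell$ corresponding right singular vectors. This gives $Y\in\mathbb R^{T\times\ell}$ with orthonormal columns in $V(T,R)$. Its rows outside $H$ have squared norms at most $D_0/L_0$, and together they have least singular value at least $\rho/\sqrt2$.

Round each entry of $Y$, independently and without bias, to a neighboring point of $(\sigma/\sqrt S)\mathbb Z$. The result $Z$ always satisfies $\|Z-Y\|_F\le\sigma\sqrt\ell$. By (a), $\mathbb E\|B_T(Z-Y)\|_F^2\le\sigma^2\ell$. So some outcome has $\|B_{R,T}Z\|_F\le2\sigma\sqrt\ell$, and then at least $|R|-\gamma S\ge(1+\gamma)S$ rows are small.

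The rows of $Z$ outside $H$ are light. By the Hoffman–Wielandt inequality for singular values, at most $25\sigma^2\ell/\rho^2\le\gamma\ell/4$ of their singular values are below $\rho/2$. Hence $Z$ is spread, and the event bounded in (10) occurs.

**(f)** This follows from (e). Let $\Pi$ project onto $V(T,R)$ and $\Pi_1$ onto its compressible subspace. Take $X$ as in (5) and $z\sim\mathcal N(0,X)$. Compressibility gives
$$\|\Pi_1z\|\le\sqrt{L_0}\,\|z\|_\infty+\rho\|z\|.$$
Also $\mathbb E\|z\|^2\le1$ and $\mathbb E\|z\|_\infty^2\le C\ell\cdot\ell^2/S$. Therefore
$$\mathrm{tr}(\Pi X)\le\mathbb E\|\Pi_1z\|^2+D_0/\ell^2\le2\rho^2+C/\ell\le4\rho^2 .$$

**(g)** Condition on any $B$ satisfying (f). Apply Lemma 1 to $\Pi$. Vectors of $V(T,R)$ that vanish on the trimmed set are eigenvectors of the trimmed matrix with eigenvalue $1>24\rho^2$. Hence
$$\dim V(T,R)\le S/\ell^2+\ell^2\le n_2/4.$$
This subspace is independent of $G$; if its dimension is below 2, enlarge it for this step. By (F2), $G$ has least singular value at least $1/(4u)$ on it, except with probability $u^{-3n_2/4}$.

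There are at most $(em/S)^S2^{n_1}\le(4em/S_0)^S$ pairs $(T,R)$. Taking $u=(4e^2m/S_0)^{4S/(3n_2)}$ makes the total failure probability at most $e^{-S}$. Since $4S/(3n_2)\le2S_0/(n-S_0)\le2/\eta$, part (g) follows.

By (3), all the failure probabilities sum to less than $1/m$. ∎

### C. Proof of Lemma 2

*Step 1 is well defined.* By (a), $R_0$ omits at most $\gamma S$ rows. The row and column sums of $F_0$ give $\|F_0\|^2\le9q/\gamma$. Let $P$ project onto the subspace in (d), and let $X$ satisfy (5) with $L=\gamma S$ and $D=\ell^8=\ell q$. By (d), $v'F_0PF_0'v\le17^2n_1$ for every sign vector $v$. By (F4),
$$\mathrm{tr}(F_0F_0'X)=\mathrm{tr}(F_0PF_0'X)+\mathrm{tr}(F_0(I-P)F_0'X)\le\frac\pi2\cdot\frac{17^2n_1}{\gamma S}+\frac9\gamma\le\frac\Lambda6 .$$
So Lemma 1 applies. The set $R$ is large, and $F'F$ has at most $\ell^8$ eigenvalues above $\Lambda$.

*Step 2 is well defined* by (f). Lemma 1 gives $|J_0|\le S/\ell^2$, and shows that at most $\ell^2$ singular values of $Q\Pi$ exceed $5\rho$. Together with (c), this yields $\dim W\le\ell^8+\ell^2+\ell\le2\ell^8$.

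*Proof of (6).* Write $h=p+g$, where $p=h_T\perp W$ and $g=h_{T^c}$. Put $f=Q\Psi p$. Condition (i) and the choice of $\nu$ give $\|\Psi p\|\le\|p\|$ and $\|(I-\Pi)\Psi p\|\le\rho\|p\|$. Conditions (ii) and (iii) then give
$$\|f\|\le6\rho\|h\|\le\frac{\|h\|}{20},\qquad\|Gf\|\le\frac{24\rho}{\sqrt\gamma}\|h\|=\frac{\|h\|}5. \tag{11}$$

We next show that $h-f$ has small $\ell_1$ norm. We have
$$h-f=g+(I-Q)\Psi p+\frac1\Lambda\sum_{i=0}^{\nu-1}(I-F'F/\Lambda)^iF'\,Fp .$$
All rows and columns of $F$ have $\ell_1$ norm at most $3\sqrt q/\gamma$, and $\nu$ is a constant. So the last term has $\ell_1$ norm at most $\ell^C\|Fp\|_1$. Since $Fp=(Bh)_R-(Bg)_R$,
$$\|Fp\|_1\le\sqrt{n_1}\,\|Bh\|+3\sqrt q\,\|g\|_1 .$$
The vector $(I-Q)\Psi p$ is supported on $J_0$. Therefore
$$\|h-f\|_1\le\ell^C\big(\sqrt S\,\|Bh\|+\|g\|_1\big)+\frac{\sqrt S}{\ell}\|h\|.$$
Apply the lower bound in (b) to $h-f$ and use (11):
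$$\|Gh\|\ge\Big(\frac{19}{40}-\frac15-\frac C{\sqrt\ell}\Big)\|h\|-\ell^C\Big(\|Bh\|+\frac{\|g\|_1}{\sqrt S}\Big).$$
The first bracket is at least $1/4$ for large $m$, which proves (6). ∎

### D. Proof of Lemma 3

Enlarging $U$ can only decrease the right side of (7), so assume $|U|=S$. Put $p=h_U$ and $g=h_{U^c}$. Let $R$ omit the $\lfloor2\gamma S\rfloor$ entries of $Bg$ that are largest in magnitude. By (a),
$$\|(Bg)_R\|\le\frac{\|Bg\|_1}{\sqrt{\gamma S}}\le\ell^C\frac{\|g\|_1}{\sqrt S}.$$
Write $p=p_1+p_2$ with $p_1\in V(U,R)$ and $p_2\perp V(U,R)$. The definition of $V(U,R)$ gives
$$\sigma\|p_2\|\le\|B_{R,U}p\|\le\|Bh\|+\|(Bg)_R\|.$$
By (g),
$$\|p_1\|\le C(m/S_0)^{2S_0/(n-S_0)}\big(\|Gh\|+\|Gg\|+\|G_U\|\,\|p_2\|\big).$$
Bound $\|Gg\|$ by (b) and $\|G_U\|$ by (c). Adding the bounds for $p_1$, $p_2$ and $g$ gives (7). ∎

### E. Proof of Lemma 4

*The loop stops early.* Let $d=\dim W$. If $d=0$, then $P_J=0$ and nothing is added. Otherwise, apply $A_T$ to an orthonormal basis of $W$ and project the images onto $E_J^\perp$. Let $Y_J$ be the resulting $n\times d$ matrix. Its range is the range of $P_J$.

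Initially $\det(Y_\emptyset'Y_\emptyset)\le(9S)^d$. If $w\in W$ and $h_T\perp W$, then $\|w+h\|\ge\|w\|$. So (7) gives
$$\det(Y_J'Y_J)\ge K_0^{-2d}\qquad\text{as long as }|T\cup J|\le S.$$

Adding $j$ replaces $Y_J$ by $(I-bb')Y_J$, where $b$ is the normalized projection of $A_j$ onto $E_J^\perp$. Since $\|A_j\|\le3$, the determinant is multiplied by
$$1-\|P_Jb\|^2\le1-\tau^2/9.$$
Thus, while $|T\cup J|\le S$,
$$|J|\le9\tau^{-2}d\log(9SK_0^2)\le\ell^CS_a .$$
We have $S-|T|\ge\gamma S_0-S_a$. For large $c$, the loop therefore stops before $|T\cup J|$ reaches $S$, and also
$$\kappa\sqrt{|J|/S}\le\tfrac12,\qquad S^{-1/2}\le\tau. \tag{12}$$

*A null space inequality.* Let $U=T\cup J$ be the output. Take any $h$ and put $g=h_{U^c}$. The stopping rule gives $\|P_JAg\|\le\tau\|g\|_1$. The range of $A_U$ is the orthogonal sum of $E_J$ and the range of $P_J$. Hence
$$\mathrm{dist}(Ag,E_J)\le\mathrm{dist}(Ag,\mathrm{range}\,A_U)+\|P_JAg\|\le\|Ah\|+\tau\|g\|_1 .$$
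The left side equals $\|A\bar h\|$ for some $\bar h$ with $\bar h_{U^c}=g$ and $\bar h_T\perp W$. Apply (6) to $\bar h$, using $\|\bar h_{T^c}\|_1\le\|g\|_1+\sqrt{|J|}\,\|\bar h\|$ and (12). This gives
$$\|g\|\le\|\bar h\|\le2\kappa\|Ah\|+4\kappa\tau\|g\|_1=2\kappa\|Ah\|+\frac{\|g\|_1}{4\sqrt k}. \tag{13}$$

*The error.* Take $h=\hat x-x$, so that $\|Ah\|\le2\epsilon$. The vector $x_{U^c}$ is $k$-sparse, and $\|\hat x_{U^c}\|_1\le\|x_{U^c}\|_1$. Hence $\|g\|_1\le2\sqrt k\,\|g\|$, and (13) gives $\|g\|\le8\kappa\epsilon$. Since $2\sqrt k\le\sqrt S$, Lemma 3 yields
$$\|h\|\le18\kappa K_0\epsilon\le K\epsilon$$
for large $c$. ∎

### F. Proof of Theorem 1

Work on the event of Lemma 5, which depends only on $A$. Suppose conclusion 1 holds at time $t-1$; for $t=1$ this is condition 5. Then
$$|T_t|\le|N_{t-1}|+|\tilde\Delta_{e,t-1}|\le S_0+S_a,\qquad|\Delta_t|\le|\tilde\Delta_{t-1}|+|N_t\setminus N_{t-1}|\le4S_a .$$
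This is conclusion 2, and Lemma 4 gives conclusion 3.

Let $Z_t=\{j:|(\hat x_t-x_t)_j|\ge r\}$. By condition 4, $|Z_t|\le K^2\epsilon^2/r^2\le S_a$. Since $\alpha=r$, every extra lies in $Z_t$ and every miss lies in $\mathcal S_t\cup Z_t$. This proves conclusion 1 at time $t$ and completes the induction. If $r>K\epsilon$, then $Z_t$ is empty, which gives conclusion 4. ∎

### G. Proof of Proposition 1

*Part 1.* Let $h$ be $S_0$-sparse with $\|Ah\|\le2\epsilon$. Choose $x$ with the same support and with entries so large that neither $x$ nor $x+h$ has a magnitude below $2r$ on that support. Consider the sequences $x,x,x,\dots$ and $x,x+h,x+h,\dots$. With noise $Ah/2$ and $-Ah/2$ respectively, they give identical data. Hence $\|h\|\le2K_*\epsilon$. By scaling, $\|h\|\le K_*\|Ah\|$ for all $S_0$-sparse $h$.

On each set from (F5), choose a sign vector $z$ with $\|Az\|\le3\sqrt s$; one exists by averaging over signs. Differences of these vectors are $S_0$-sparse and have norm at least $\sqrt s$. Their images are thus $\sqrt s/K_*$-separated in a ball of radius $3\sqrt s$. Comparing volumes gives $(m/4s)^{s/2}\le(1+6K_*)^n$.

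*Part 2.* Give $\mathbb R^m/\ker A$ the quotient $\ell_1$ norm. The indicator vectors of the sets in (F5) have norm at most $s$. Let $x$ be the difference of two of them, and let $T$ omit exactly $S_a$ points of its support. By assumption, every $v\in\ker A$ satisfies
$$\|x+v\|_1\ge\|(x+v)_{T^c}\|_1\ge\|x_{T^c}\|_1=S_a.$$
So the indicators are $S_a$-separated in a space of dimension at most $n$. Comparing volumes gives $(m/4s)^{s/2}\le(1+2s/S_a)^n$. ∎
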